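# Semiseparable or Hypertranscendental: Riccati Operators of Coupled Differential-Difference Equations with One Delay and Application to Controller Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when the optimal state feedback of a delay system can be obtained from a finitely parameterized kernel operator. We consider coupled differential-difference equations with one delay and a stable difference part. The input and the state weight act on the differential part, and the Riccati equation is assumed to have a stabilizing solution. There are exactly two cases, distinguished by whether a polynomial in two variables, independent of the delay, has a factor of a prescribed type. If it does, the Riccati operator is semiseparable with exponential-polynomial kernels, and one finite semidefinite program gives the linear-quadratic optimal controller exactly. If it does not, the operator is not semiseparable in any basis, and some entry of the distributed gain satisfies no algebraic differential equation. The optimal gain then cannot be obtained by inverting a separable or semiseparable operator with differentially algebraic parameters. For almost all linear-quadratic data the factor does not exist.

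## 1. Introduction

For a linear system with one delay, the complete quadratic Lyapunov-Krasovskii functional can be written down using matrix exponentials (Castelan and Infante, 1977; Kharitonov, 2013). In optimal control, the Lyapunov equation is replaced by the Riccati equation of Krasovskii (1962) and Ross and Flügge-Lotz (1969). Finite solutions are known for certain problems with input and output delays (Meinsma and Mirkin, 2005) and for specially chosen weights (Uchida et al., 1988). In general, the equation is solved by approximation (Gibson, 1983; Kappel and Salamon, 1987).

Another approach parameterizes a kernel operator by finitely many matrices, finds them by semidefinite programming, and inverts the operator. Miao, Peet and Gu (2017) gave an algebraic inverse of separable kernel operators and used it to stabilize coupled differential-difference equations. The approach was extended to $H_\infty$ control by Peet (2020) and to semiseparable kernels by Shivakumar, Das and Peet (2022), with nearly optimal performance in examples. This raises the question of whether the optimal controller is itself of this kind, at some degree or with better basis functions than polynomials.

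This paper answers that question for the system

$$
\dot x(t)=Ax(t)+By(t-r)+Fu(t),\qquad y(t)=Cx(t)+Dy(t-r), \tag{1}
$$

where $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$, $r>0$ and $\rho(D)<1$. Commensurate delays are included by stacking delayed copies in $y$. Under stabilizability and detectability, the cost $\int_0^\infty(|Ex|^2+|u|^2)\,dt$ is minimized by a feedback

$$
u(t)=\mathcal K(x(t),y_t)=K_0x(t)+\int_{-r}^0K_2(\theta)y(t+\theta)\,d\theta . \tag{2}
$$

We prove that either $K_2$ is an exponential polynomial, or one of its entries is hypertranscendental. The latter means that it satisfies no algebraic differential equation, like the Gamma function (Hölder, 1887). The statement holds for each individual plant and delay, and a polynomial factorization decides between the two cases.

The proof has three parts. First, we treat $s$ and $z=e^{-sr}$ as independent variables and split the Hamiltonian pencil at $|z|=1$ for large $|s|$. This shows that the gain is entire and that its Laplace transform continues to a finitely sheeted Riemann surface. Second, if there is only one sheet the transform is rational, and otherwise it has infinitely many poles on each further sheet. Third, Borel summation shows that a differential equation for the gain would allow only finitely many such poles.

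Several ingredients are classical. Lemma 4 rests on Kalman's return difference identity, and related factorizations for equations of mixed type are due to Mallet-Paret and Verduyn Lunel (2001). Conditions on root chains, related to our factorization condition, occur in scalar $H_\infty$ design (Gumussoy, 2012). Lemma 5 uses Écalle's (1981) principle that the logarithm of a Stokes automorphism produces solutions of the linearized equation. Proposition 1 uses the maximal-solution argument of Willems (1971).

## 2. Preliminaries

Let $\mathbb H=\mathbb R^n\times L_2([-r,0];\mathbb R^m)$ with the usual inner product. The generator of (1) is $\mathcal A(\psi,\phi)=(A\psi+B\phi(-r),\phi')$, with domain

$$
\mathbb X=\{(\psi,\phi):\phi\in H^1,\ \phi(0)=C\psi+D\phi(-r)\}.
$$

Its adjoint is $\mathcal A^*(p,\eta)=(A^Tp+C^T\eta(0),-\eta')$, defined when $\eta\in H^1$ and $\eta(-r)=B^Tp+D^T\eta(0)$.

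For real symmetric $n\times n$ matrices $M,N$, put $\mathcal M(\psi,\phi)=(M\psi,0)$ and $\mathcal N(\psi,\phi)=(N\psi,0)$. The Riccati equation is

$$
\langle\mathcal Af,\mathcal Pg\rangle+\langle\mathcal Pf,\mathcal Ag\rangle-\langle\mathcal Pf,\mathcal N\mathcal Pg\rangle+\langle f,\mathcal Mg\rangle=0,\qquad f,g\in\mathbb X. \tag{3}
$$

A bounded self-adjoint solution is *stabilizing* if $\mathcal A_c=\mathcal A-\mathcal N\mathcal P$ generates an exponentially stable semigroup. We write the first component of $\mathcal P(\psi,\phi)$ as $P\psi+\int_{-r}^0Q\phi$, so that $\mathcal P(\psi,0)=(P\psi,Q^T\psi)$. We write the first component of $e^{t\mathcal A_c}(\psi,0)$ as $\Phi(t)\psi$.

The *LQ case* is $M=E^TE$, $N=FF^T$. If (1) is exponentially stabilizable, and exponentially detectable from $Ex$, then a stabilizing solution exists, and (2) is optimal with $K_0=-F^TP$ and $K_2=-F^TQ$ (Curtain and Zwart, 1995, Theorems 6.2.4 and 6.2.7).

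**Definition 1.** An operator on $\mathbb H$ is *semiseparable* if it has the form

$$
(\psi,\phi)\mapsto\Big(P\psi+\int_{-r}^0Q\phi,\ \ Q(\theta)^T\psi+S(\theta)\phi(\theta)+\int_{-r}^0R(\theta,\sigma)\phi(\sigma)\,d\sigma\Big),
$$

where $S$ is bounded and $R(\theta,\sigma)=R(\sigma,\theta)^T=Z_1(\theta)^TZ_2(\sigma)$ for $\theta>\sigma$. Here $Z_1,Z_2$ are arbitrary matrix functions in $L_2$. Separable kernels are a special case.

A function or formal series $f$ is *differentially algebraic* (DA) if $\Theta(t,f,f',\dots,f^{(k)})=0$ for some nonzero complex polynomial $\Theta$. Equivalently, $f$ and its derivatives generate a field of finite transcendence degree. Hence sums, products, quotients and derivatives of DA elements are DA. A matrix is DA if all its entries are.

For $a$ holomorphic and zero at infinity, put

$$
\check a(t)=\frac1{2\pi i}\oint e^{st}a(s)\,ds,
$$

integrated over a large circle. This function is entire, and its Laplace transform on $[0,\infty)$ is $a$. It is an exponential polynomial exactly when $a$ is rational. We also write $a^\sim(s,z)=a(-s,1/z)^T$.

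The Hamiltonian pencil and the Hamiltonian polynomial are

$$
L(s,z)=L_0(s)+zL_1=\begin{bmatrix}sI-A&N&-zB&0\\M&sI+A^T&0&C^T\\-C&0&I-zD&0\\0&-B^T&0&zI-D^T\end{bmatrix},\qquad h=\det L .
$$

Block indices below refer to this partition. With $\Delta=sI-A-zB(I-zD)^{-1}C$, a Schur complement gives

$$
h=\det(I-zD)\det(zI-D)\det\begin{bmatrix}\Delta&N\\M&-\Delta^\sim\end{bmatrix}. \tag{4}
$$

As $s\to\infty$, $s^{-2n}h\to\det(I-zD)\det(zI-D)$. So for $|s|\ge\rho_0$, with $\rho_0$ large, $h(s,\cdot)$ has exactly $m$ roots in $|z|\le1$, and they stay in a fixed smaller disc. Let $v(s,z)$ be the monic polynomial in $z$ with these roots. Its coefficients are algebraic functions of $s$, holomorphic at infinity. Let $\mathbb K$ be the field they generate over $\mathbb C(s)$. We enlarge $\rho_0$ when needed.

**Definition 2.** The polynomial $h$ *splits* if the coefficients of $v$ are rational in $s$.

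By Gauss's lemma, this says that $h$ has a factor in $\mathbb R[s,z]$ of degree $m$ in $z$ whose leading coefficient in $s$ is $\det(zI-D)$. The condition does not involve $r$.

For $|s|\ge\rho_0$ define

$$
G(s)=\frac1{2\pi i}\oint_{|z|=1}L(s,z)^{-1}dz,\qquad \Pi=GL_1,\qquad\Lambda=-GL_0,\qquad Y=-\Pi_{44}^{-1}\Pi_{43}.
$$

**Lemma 1.** These matrices have entries in $\mathbb K$ and are holomorphic at infinity. At infinity, $\Pi=\operatorname{diag}(0,0,0,I)$, and $Y$ and the first two block columns of $G$ vanish. Moreover, $\Pi$ has rank $m$, and

$$
\Lambda\Pi=\Lambda,\qquad GL=(zI-\Lambda)\Pi,\qquad\det(I-\Lambda/z)=z^{-m}v(s,z). \tag{5}
$$

If $Y$ is rational, then $h$ splits.

**Proof.** The polynomials $v$ and $h/v$ are coprime in $\mathbb K[z]$. In the corresponding partial fraction expansion of $L^{-1}$, $G$ is the coefficient of $z^{m-1}$ in the numerator over $v$. Hence its entries lie in $\mathbb K$.

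Dividing the first two block rows of $L$ by $s$ leaves $\Pi$ and $\Lambda$ unchanged, and multiplies the first two block columns of $G$ by $s$. The resulting pencil is holomorphic at $s=\infty$. There it is block lower triangular with diagonal $I,I,I-zD,zI-D^T$, and its $z$-coefficient is $\operatorname{diag}(0,0,-D,I)$. The assertions at infinity follow.

For fixed $s$, the Weierstrass form is $L=V_1\operatorname{diag}(zI-J_1,I-zJ_2)V_2$, with $\det(zI-J_1)=v$ and $\rho(J_2)<1$. Then

$$
\Pi=V_2^{-1}\operatorname{diag}(I,0)V_2,\qquad\Lambda=V_2^{-1}\operatorname{diag}(J_1,0)V_2,
$$

which gives the rank and (5).

The first two block columns of $\Pi$ are zero, so $\ker\Pi=\{w:w_4=Yw_3\}$. The pencil induced by $L$ between the quotients by $\ker\Pi$ and by $L_0\ker\Pi$ is equivalent to $zI-J_1$. If $Y$ is rational, both subspaces have rational bases, so $v$ is rational. ∎

## 3. Riccati Operator

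We now state the main result.

**Theorem 2.** Let $\rho(D)<1$, fix $r>0$, and suppose that (3) has a stabilizing solution $\mathcal P$. The following are equivalent.

(a) $h$ splits.

(b) $\mathcal P$ is semiseparable.

(c) $NQ$ is DA on some subinterval of $(-r,0)$.

(d) $\Phi$ is DA on some subinterval of $(0,r)$.

When they hold, $\Phi$ is an exponential polynomial on $[0,r]$, and $\mathcal P$ has the parameters

$$
S=0,\qquad Q(\theta)=HZ(\theta),\qquad R(\theta,\sigma)=Z(\theta)^TR_0Z(\sigma)+\mathbf 1_{\theta>\sigma}\,\kappa(\theta-\sigma). \tag{6}
$$

Here $H,R_0$ are constant, and $Z,\kappa$ are exponential polynomials determined by the data without solving (3).

The hypotheses of the theorem are in force in this section and the next. We begin with a representation that holds whether or not $h$ splits. Put $\kappa=\check Y$ and $\tilde\phi(s)=\int_{-r}^0e^{-s\theta}\phi(\theta)\,d\theta$.

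**Lemma 3.** Let $(p,\eta)=\mathcal P(\psi,\phi)$, $c=(\psi,p,0,0)$ and $\tilde w=(0,0,\tilde\phi,\tilde\eta)$. The functions

$$
\beta=(I-e^{sr}\Lambda)^{-1}(e^{sr}Gc-\Pi\tilde w),\qquad\alpha_0=\Pi_{44}^{-1}\beta_4,\qquad\alpha_1=\Pi_{44}^{-1}(Gc+\Lambda\beta)_4 \tag{7}
$$

are holomorphic and zero at infinity, and

$$
\tilde\eta-Y\tilde\phi=e^{sr}\alpha_1-\alpha_0, \tag{8}
$$

$$
\eta(\theta)=\int_{-r}^\theta\kappa(\theta-\sigma)\phi(\sigma)\,d\sigma+\check\alpha_1(\theta+r). \tag{9}
$$

If $\phi=0$, then also $\eta=\check\alpha_0$.

**Proof.** For $\operatorname{Re}s>-\epsilon$, with $\epsilon>0$ small, put

$$
(x_s,\phi_s)=(s-\mathcal A_c)^{-1}(\psi,\phi),\qquad(p_s,\eta_s)=\mathcal P(x_s,\phi_s).
$$

Equation (3) says that $\mathcal P$ maps $\mathbb X$ into the domain of $\mathcal A^*$, with $\mathcal A^*\mathcal P=-\mathcal P\mathcal A_c-\mathcal M$. Therefore

$$
\begin{aligned}
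(sI-A)x_s+Np_s-B\phi_s(-r)&=\psi,& s\phi_s-\phi_s'&=\phi,\\
Mx_s+(sI+A^T)p_s+C^T\eta_s(0)&=p,& s\eta_s-\eta_s'&=\eta .
\end{aligned}
$$

With $z=e^{-sr}$, the differential equations give $\phi_s(-r)=z(\phi_s(0)+\tilde\phi)$ and $\eta_s(-r)=z(\eta_s(0)+\tilde\eta)$. Together with the two boundary conditions, this shows that $w=(x_s,p_s,\phi_s(0),\eta_s(0))$ satisfies

$$
L(s,z)w=c-zL_1\tilde w. \tag{10}
$$

The function $w$ is holomorphic. For $\operatorname{Re}s\ge0$, exponential stability bounds the norms of $x_s,p_s,\phi_s,\eta_s$ by a constant times $(1+\operatorname{Re}s)^{-1}$. Integrating $(|\eta_s|^2)'$ from $\theta$ to $0$ and averaging over $\theta$ gives

$$
|\eta_s(0)|^2\le(r^{-1}+2\operatorname{Re}s)\|\eta_s\|^2+2\|\eta_s\|\|\eta\|,
$$

and likewise for $\phi_s(0)$. Thus $|w|^2=O((1+\operatorname{Re}s)^{-1})$ on $\operatorname{Re}s\ge0$.

Multiplying (10) by $G$ and using (5), we get $\beta=\Pi w$ for $\operatorname{Re}s>-\epsilon$, $|s|>\rho_0$. For $\operatorname{Re}s<0$, $|s|>\rho_0$, formula (7) is itself holomorphic and bounded. Indeed, $e^{sr}$ and $\tilde w$ are bounded there, and the eigenvalues of $\Lambda$ lie in a fixed disc of radius less than one. Hence $\beta$ is holomorphic at infinity, and letting $s\to+\infty$ gives $\beta(\infty)=0$. By Lemma 1 the same holds for $\alpha_0$ and $\alpha_1$.

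The fourth block row of $(I-e^{sr}\Lambda)\beta=e^{sr}Gc-\Pi\tilde w$ is (8). Extend $\phi$ by zero. On $[-r,\infty)$, the right side of (9) has Laplace transform $Y\tilde\phi+e^{sr}\alpha_1=\tilde\eta+\alpha_0$. It therefore equals $\eta$ on $[-r,0]$ and $\check\alpha_0$ on $[0,\infty)$. If $\phi=0$ it is entire, and so equals $\check\alpha_0$ everywhere. ∎

Let $\boldsymbol\alpha_0,\boldsymbol\alpha_1$ be the $m\times n$ matrices with $\alpha_j=\boldsymbol\alpha_j\psi$ when $\phi=0$. Then $Q^T=\check{\boldsymbol\alpha}_0$, so $Q$ is entire. Define

$$
U(s)=-sI-A^T+PN-C^T\boldsymbol\alpha_0(s)N. \tag{11}
$$

**Lemma 4.** There is an entire function $\chi$ of exponential type such that

$$
h(s,e^{-sr})=(-1)^ne^{-msr}\chi(s)\chi(-s),\qquad \det U(s)\;v(s,e^{-sr})=e^{-msr}\chi(-s). \tag{12}
$$

Moreover, with $a=U^{-1}$, we have $\Phi(t)=-\check a(-t)^T$ for $0\le t\le r$.

**Proof.** Let $z=e^{-sr}$. By (8), $\int_{-r}^0e^{s\theta}Q(\theta)\,d\theta=z\boldsymbol\alpha_1^\sim-\boldsymbol\alpha_0^\sim$.

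The vector $e_s\psi=(\psi,e^{s\theta}(I-zD)^{-1}C\psi)$ lies in the complexification of $\mathbb X$, and $\mathcal Ae_s\psi=s\,e_s\psi-(\Delta\psi,0)$. The first component of $\mathcal Pe_s\psi$ is $\Xi\psi$, where

$$
\Xi=P+(z\boldsymbol\alpha_1^\sim-\boldsymbol\alpha_0^\sim)(I-zD)^{-1}C .
$$

Apply the bilinear extension of (3) to $e_{-s}\psi_1$ and $e_s\psi_2$. This gives $M=\Delta^\sim\Xi+\Xi^\sim\Delta+\Xi^\sim N\Xi$. With $\Delta_c=\Delta+N\Xi$, it follows that

$$
\begin{bmatrix}I&0\\-\Xi^\sim&I\end{bmatrix}\begin{bmatrix}\Delta&N\\M&-\Delta^\sim\end{bmatrix}\begin{bmatrix}I&0\\\Xi&I\end{bmatrix}=\begin{bmatrix}\Delta_c&N\\0&-\Delta_c^\sim\end{bmatrix}.
$$

Put

$$
d(s,z)=\det(I-zD)\det\Delta_c=\det\begin{bmatrix}sI-A+NP&-zB+N(z\boldsymbol\alpha_1^\sim-\boldsymbol\alpha_0^\sim)\\-C&I-zD\end{bmatrix}.
$$

This has degree at most $m$ in $z$, and $\chi(s)=d(s,e^{-sr})$ is entire of exponential type. By (4),

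$$
h(s,z)=(-1)^nd(s,z)\,z^md(-s,1/z)
$$

at $z=e^{-sr}$. The identity then holds for all $z$, since $e^{-sr}$ is transcendental over the germs meromorphic at infinity.

As $s^{-n}d\to\det(I-zD)$, the $m$ roots of $z^md(-s,1/z)$ lie in the unit disc for large $|s|$. Its leading coefficient is $d(-s,0)=\det U(s)$. It therefore equals $\det U\cdot v$, which proves (12).

The Laplace transform of $\Phi$ is $\Delta_c^{-1}$. In a right half-plane, $\Delta_c=U^\sim+O(|e^{-sr}|)$ and $U^\sim=sI+O(1)$. The two inverses differ by $O(|e^{-sr}||s|^{-2})$, so their inverse transforms agree on $[0,r]$. ∎

**Proof that (a) implies (b), (c), (d) and (6).** If $h$ splits, then $G,\Pi,\Lambda,Y$ are rational. By (7), $\alpha_0$ and $\alpha_1$ are meromorphic in $\mathbb C$. They are holomorphic at infinity, hence rational. So $Q$ and $\Phi|_{[0,r]}$ are exponential polynomials, which gives (c) and (d).

From (5), (7) and $\beta=\Pi w$, we have

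$$
\alpha_1=\Pi_{44}^{-1}G_4\,(c-L_0w)=\Pi_{44}^{-1}[(I-e^{sr}\Lambda)^{-1}G]_4\,(c+L_0\tilde w),
$$

where the index $4$ denotes the fourth block row, and the first expression is valid for $\operatorname{Re}s>-\epsilon$. Choose a nonzero real even polynomial $q$ that cancels

- all poles of $\Pi_{44}^{-1}G_4$, and
- the finitely many poles of $\Pi_{44}^{-1}[(I-e^{sr}\Lambda)^{-1}G]_4$ in $\operatorname{Re}s<0$.

This choice depends only on the data. Then $qY$ is a polynomial, and so is $q\alpha_1$ for every $(\psi,\phi)$.

Let $\mathcal Y$ be the space of $\mathbb R^m$-valued solutions of $q(d/d\theta)\phi=0$. It is invariant under translation and reflection, and it contains $\check\alpha_1$ and the rows and columns of $\kappa$. Let the rows of $Z(\theta)$ be a basis of $\mathcal Y$. Then (9) with $\phi=0$ gives $Q=HZ$.

For $\psi=0$, write (9) as $\eta=\mathcal V\phi+\mathcal W\phi$, where $\mathcal V$ is the Volterra term and $\mathcal W$ is bounded with range in $\mathcal Y$. Since $\mathcal V+\mathcal W$ is self-adjoint, $\phi\perp\mathcal Y$ implies $\mathcal W\phi=\mathcal V^*\phi-\mathcal V\phi$.

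Suppose that such a $\phi$ also vanishes near $\theta=0$. Then $\mathcal V^*\phi$ vanishes there by its support, and $\mathcal V\phi$ vanishes there by orthogonality. The analytic function $\mathcal W\phi$ is thus zero. These $\phi$ are dense in $\mathcal Y^\perp$, which has finite codimension. Hence $\mathcal W$ vanishes on $\mathcal Y^\perp$ and has a kernel $Z(\theta)^TR_0Z(\sigma)$. This proves (6). Since $\kappa(\theta-\sigma)$ has finite rank, (b) follows. ∎

**Proof that (b) implies (a).** Take $\psi=0$ and $\phi$ supported in the middle third of $[-r,0]$. By semiseparability, $\eta$ vanishes on both outer thirds for all $\phi$ in a closed subspace of finite codimension.

For such $\phi$, (9) on the left third gives $\check\alpha_1\equiv0$. On the right third it then gives $\int\kappa(\theta-\sigma)\phi(\sigma)\,d\sigma=0$, and by analyticity this holds for all $\theta$. So the translates of $\kappa$ span a finite-dimensional space. Thus $\kappa$ is an exponential polynomial and $Y$ is rational, and Lemma 1 gives (a). ∎

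## 4. Differential Transcendence

In this section $h$ does not split, and we show that (c) and (d) fail.

Let $\mathcal S$ be the part over $\mathbb C$ of the Riemann surface of $\mathbb K$. It is connected and has at least two sheets. Its set $\mathcal B\subset\mathbb C$ of branch values is finite, and we take $\mathcal B\subset\{|s|<\rho_0\}$. The function $v$ singles out a *principal sheet* over $|s|>\rho_0$. On any other sheet over the half-plane $\operatorname{Im}s>\rho_0$, $v$ continues to a different monic divisor of $h$ of degree $m$.

Let $\mathcal R$ be the ring generated by $\mathbb K$, the entire functions of exponential type, and $1/h(s,e^{-sr})$. Its elements are meromorphic on $\mathcal S$. When $|\operatorname{Re}s|\ge\epsilon|s|$ and $|s|$ is large, one power of $e^{-sr}$ dominates in $h(s,e^{-sr})$. This gives the following property.

**(G)** For each $\epsilon>0$, an element of $\mathcal R$ has finitely many poles over $|\operatorname{Re}s|\ge\epsilon|s|$ and grows at most exponentially there.

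We use the standard properties of Borel summation (Balser, 2000, Chapter 6; Mitschi and Sauzin, 2016, Chapter 5). A Puiseux series $g=\sum g_\nu t^{-\nu}$ is *summable in direction* $\vartheta$ if $\sum_{\nu>0}g_\nu\sigma^{\nu-1}/\Gamma(\nu)$ converges for small $\sigma\neq0$ and continues, with at most exponential growth, to a sector about $\arg\sigma=\vartheta-\pi$. Its sum $\mathsf S_\vartheta g$ is the Laplace transform along that ray, plus the finitely many terms with $\nu\le0$.

**(B)** The series summable in direction $\vartheta$ form a differential $\mathbb C[t]$-algebra, on which $\mathsf S_\vartheta$ is a homomorphism. On rays with $|\arg t+\vartheta-\pi|<\pi/2$, the function $\mathsf S_\vartheta g$ has asymptotic expansion $g$ as $t\to\infty$.

**Lemma 5.** Let $a$ be a matrix over $\mathcal R$ that is holomorphic and zero at infinity on the principal sheet. If $\check a$ is DA, then there is a non-principal sheet over $\operatorname{Im}s>\rho_0$ on which $a$ has only finitely many poles.

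**Proof.** Let $\Sigma$ consist of $\mathcal B$ and the projections of the poles of $a$. It is closed and discrete, and it generates a countable additive group $\langle\Sigma\rangle$. Choose a unit complex number $\tau$ close to $i$ such that the *height*

$$
\operatorname{ht}s=-\operatorname{Re}(s\tau)
$$

is injective on $\langle\Sigma\rangle$. For $\tau=i$ the height would be $\operatorname{Im}s$. Choose $\vartheta_\pm=\pi/2\pm\delta$, with $\delta>0$ small, so that no nonzero element of $\langle\Sigma\rangle$ has either direction. All geometric choices below are common to the entries of $a$, so we argue entry by entry.

*Step 1: loop integrals.* A *germ* at $\omega\in\Sigma$ will mean a Puiseux expansion $b=\sum b_\nu(s-\omega)^\nu$ that is a finite $\mathbb C[s]$-linear combination of branches of $a$. Put

$$
\hat b(t)=\sum_\nu\frac{b_\nu}{\Gamma(-\nu)}\,t^{-\nu-1},\qquad I_\pm[b](t)=\frac1{2\pi i}\int e^{st}b(s)\,ds .
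$$

The contour comes from infinity along $\arg(s-\omega)=\vartheta_\pm-2\pi$, circles $\omega$, and returns along $\arg(s-\omega)=\vartheta_\pm$.

The finitely many terms with $\nu\le-1$ are evaluated by Hankel's formula. For the rest, collapse the contour onto the ray and use $\Gamma(-\nu)\Gamma(\nu+1)=-\pi/\sin\pi\nu$. With (G), this shows that $\hat b$ is summable in both directions $\vartheta_\pm$, and that

$$
I_\pm[b]=e^{\omega t}\,\mathsf S_\pm\hat b,\qquad \mathsf S_\pm:=\mathsf S_{\vartheta_\pm}.
$$

Multiplying $b$ by $s$ differentiates $e^{\omega t}\hat b$. If $\omega\notin\mathcal B$, then $\hat b$ is a polynomial, which is nonzero exactly when $b$ has a pole.

*Step 2: the first ramification point.* Let $\{\operatorname{ht}>\ell_0\}$ be the largest half-plane over which the principal sheet, continued downward, extends to a holomorphic section of $\mathcal S$. It is not the whole plane, since $v$ is not rational. Its boundary contains exactly one point $s_0\in\mathcal B$, where the section tends to a ramification point. Let $b_0$ be the germ of $a$ there, normalized so that $\arg(s-s_0)=\pi/2$ lies on the section.

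In the integral defining $\check a$, push the upper part of the circle down to height $\ell_0-\epsilon$, with $\epsilon$ small. This leaves finitely many residues at poles higher than $s_0$, and a loop around a short downward slit from $s_0$. By Watson's lemma,

$$
\check a(t)=e_0(t)+e^{s_0t}g(t),
$$

where $e_0$ is an exponential polynomial and $g\sim\hat b_0$ in a small sector about the ray $-\tau\mathbb R_+$. The function $g$ is DA. Asymptotic expansions in a sector can be multiplied and differentiated, so $\hat b_0$ is DA.

*Step 3: the Stokes map.* Let $b$ be a germ at $\omega\in\mathcal B$. On the sector $\vartheta_-\le\arg(s-\omega)\le\vartheta_+$, let $b^\circ$ be the value of $b$ with the argument decreased by $2\pi$, minus $b$. Cut the sector along rays of direction $\vartheta_-$ from the points of $\mathcal B$ inside it. Then $b^\circ$ is meromorphic on the cut sector. Let $b_{\omega'}$ be its germ at each point $\omega'\in\Sigma$ inside the sector.

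The difference $I_+[b]-I_-[b]$ is the integral of $e^{st}b^\circ/2\pi i$ around the sector, with a small neighborhood of the vertex removed. Truncate the sector at a height above $\ell$ that misses $\Sigma$, and apply Cauchy's theorem. For every $\ell$, we obtain

$$
I_+[b]=I_-[b]+\sum_{\operatorname{ht}\omega'\le\ell}I_-[b_{\omega'}]+O(e^{-\ell|t|})\qquad\text{as }t\to\infty\text{ on }\tau\mathbb R_+ . \tag{13}
$$

Let $\mathbb A$ be the $\mathbb C[t]$-algebra generated by all the series $\hat b$. It is closed under differentiation. Let $\mathbb T$ consist of the formal sums $\sum_{\omega\in\langle\Sigma\rangle}e^{\omega t}g_\omega$, with $g_\omega\in\mathbb A$, that have finitely many terms below each height. It is a differential integral domain.

Say that a function $f$ *has expansion* $\sum e^{\omega t}g_\omega$ if, for every $\ell$,

$$
f-\sum_{\operatorname{ht}\omega\le\ell}e^{\omega t}\,\mathsf S_-g_\omega=O(e^{-\ell|t|})\quad\text{on }\tau\mathbb R_+ .
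$$

Expansions respect sums and products by (B). They are unique, because the heights are distinct and $\mathsf S_-g$ is not exponentially small when $g\ne0$.

By (13), $\mathsf S_+g$ has an expansion $\mathfrak Sg$ for every $g\in\mathbb A$, equal to $g$ plus terms of positive height. The map $\mathfrak S$ is a $\mathbb C[t]$-algebra homomorphism. It commutes with differentiation, since $(sb)_{\omega'}=s\,b_{\omega'}$. Extend it termwise to $\mathbb T$, fixing the exponentials, and put $\nabla=\mathfrak S-\mathrm{id}$. Then

$$
\nabla(e^{\omega t}\hat b)=\sum_{\omega'}e^{\omega't}\hat b_{\omega'}\quad(\omega\in\mathcal B),\qquad \nabla(e^{\omega t}\hat b)=0\quad(\omega\notin\mathcal B).
$$

Every $\omega'$ is higher than $\omega$, and $\mathcal B$ is finite. Hence $\nabla^k\hat b=0$ for $k>|\mathcal B|$.

*Step 4: if $b$ is a germ at $\omega\in\mathcal B$ and $\hat b$ is DA, then all $\hat b_{\omega'}$ are DA and only finitely many are nonzero.*

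Let $\Theta$ be a nonzero differential polynomial over $\mathbb C[t]$ annihilating $\hat b$, of least total degree in the unknown and its derivatives. Let $\Theta_l$ be its partial derivative with respect to the $l$-th derivative of the unknown, evaluated at $\hat b$. By minimality, the $\Theta_l\in\mathbb A$ are not all zero. Since $\mathfrak S$ is a differential homomorphism,

$$
\Theta(\mathfrak S^j\hat b)=0,\qquad j=0,1,2,\dots \tag{14}
$$

The lowest coefficient of a DA element of $\mathbb T$ is DA. To see this, divide the element by its lowest exponential and take the part of height zero in an equation for the quotient. Subtracting the lowest term and repeating shows that every coefficient is DA. Applied to $\mathfrak S\hat b$, this proves the first assertion.

For the second, use downward induction on the height of $\omega\in\mathcal B$. The operator $\nabla$ annihilates the terms based outside $\mathcal B$, and the induction hypothesis applies to the finitely many other terms of $\nabla(e^{\omega t}\hat b)$. Applying this repeatedly, $\nabla^k\hat b$ is a finite sum for each $k\ge2$.

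Now $\mathfrak S^j\hat b=\sum_k\binom jk\nabla^k\hat b$ is a polynomial in $j$, so (14) is a polynomial identity in $j$. Differentiating it at $j=0$ gives

$$
\sum_l\Theta_l\,f^{(l)}=0,\qquad f=\sum_{k\ge1}\frac{(-1)^{k-1}}k\nabla^k\hat b .
$$

The $\Theta_l$ contain no exponentials, so each nonzero term $e^{\lambda t}g$ of $f$ satisfies this linear equation. Take the highest power of $t$ occurring in any of the $\Theta_l$, and let $c_l$ be its coefficient in $\Theta_l$. Comparing leading powers of $t$ gives $\sum_lc_l\lambda^l=0$. Only finitely many $\lambda$ satisfy this equation. Thus $f$ is a finite sum, and so is $\nabla\hat b$.

*Step 5: conclusion.* Apply Step 4 to $b_0$. The ray $\arg(s-s_0)=\vartheta_+$ leads to the principal sheet. Since $s_0$ is ramified, the ray $\arg(s-s_0)=\vartheta_+-2\pi$ leads to a different sheet over $\operatorname{Im}s>\rho_0$. Denote $a$ on that sheet by $a^*$.

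In the part of the sector above $\operatorname{Im}s=\rho_0$ and to the left of all cuts, $b_0^\circ=a^*-a$. By (G), this part contains all but finitely many points of $\Sigma$ in the half-plane. There $a^*-a$ has finitely many poles by Step 4, and $a$ has finitely many by hypothesis. So $a^*$ has finitely many poles. ∎

**End of the proof of Theorem 2.** By (5) and (7), the entries of $\boldsymbol\alpha_0$ lie in $\mathcal R$, because $v$ divides $h$ in $\mathbb K[z]$. By (12),

$$
1/\det U=(-1)^n\chi(s)\,v(s,e^{-sr})/h(s,e^{-sr}),
$$

so the entries of $U^{-1}$ also lie in $\mathcal R$.

Take any non-principal sheet over $\operatorname{Im}s>\rho_0$, and mark values on it by a star. Since $\chi$ is entire, (12) gives

$$
\frac{\det U^*(s)}{\det U(s)}=\frac{v(s,e^{-sr})}{v^*(s,e^{-sr})}. \tag{15}
$$

The polynomials $v\ne v^*$ are monic of the same degree, and have the same multiplicity at $z=0$. So one root branch $\zeta(s)\not\equiv0$ has greater multiplicity in $v$, and another has greater multiplicity in $v^*$. Distinct branches take distinct values for large $|s|$.

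For any branch $\zeta\not\equiv0$, we have $\log\zeta(s)=O(\log|s|)$ in the half-plane. For large integers $k$, the map

$$
s\mapsto(2\pi ik-\log\zeta(s))/r
$$

sends the disc $|s-2\pi ik/r|\le\sqrt k$ into itself, and so has a fixed point. Thus $e^{-sr}=\zeta(s)$ has solutions tending to infinity in the half-plane.

It follows that (15) has infinitely many zeros and infinitely many poles. Since $\det U\sim(-s)^n$, so does $\det U^*$. Its poles force infinitely many poles of $\boldsymbol\alpha_0^*N$, by (11). Its zeros force infinitely many poles of $(U^*)^{-1}$.

The sheet was arbitrary. By Lemma 5, $\check a$ is not DA for $a=\boldsymbol\alpha_0N$ or for $a=U^{-1}$. By Lemmas 3 and 4, these entire functions extend $(NQ)^T$ and $-\Phi(-t)^T$. A differential equation on a subinterval would extend to the plane. Hence (c) and (d) both fail. ∎

## 5. Controller Synthesis

In this section we take the LQ case, under the hypotheses of Theorem 2.

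Suppose first that $h$ splits. Define constant matrices $\Omega,C_0,C_1$ by

$$
Z'=\Omega Z,\qquad\kappa(-\theta)=C_0Z(\theta),\qquad\kappa(\theta+r)^T=C_1Z(\theta).
$$

For a symmetric matrix $T$, define a quadratic form in $(x,\xi,y_r,u)$ by

$$
\Psi_T=2\begin{bmatrix}x\\\xi\end{bmatrix}^TT\begin{bmatrix}Ax+By_r+Fu\\Z(0)y-Z(-r)y_r-\Omega\xi\end{bmatrix}+y^TC_0\xi-y_r^TC_1\xi+|Ex|^2+|u|^2,
$$

where $y=Cx+Dy_r$. The condition $\Psi_T\ge0$ is a finite linear matrix inequality in $T$.

**Proposition 1.** If $h$ splits, the program $\max\{\operatorname{tr}T:\Psi_T\ge0\}$ has a unique solution. Its first block row is $[P\ \ H]$, and the optimal controller is

$$
u(t)=-F^T\Big(Px(t)+H\int_{-r}^0Z(\theta)y(t+\theta)\,d\theta\Big).
$$

**Proof.** For $f=(\psi,\phi)$, put $\xi=\int_{-r}^0Z\phi$ and

$$
V_T(f)=\begin{bmatrix}\psi\\\xi\end{bmatrix}^TT\begin{bmatrix}\psi\\\xi\end{bmatrix}+\langle\phi,\mathcal V\phi\rangle .
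$$

On $\mathbb X$, integration by parts gives $\dot V_T+|E\psi|^2+|u|^2=\Psi_T(\psi,\xi,\phi(-r),u)$. Every value of $(\psi,\xi,\phi(-r))$ occurs for some $f\in\mathbb X$.

By (6), $\langle f,\mathcal Pf\rangle=V_{T_*}(f)$ for a matrix $T_*$ with first block row $[P\ \ H]$. By (3),

$$
\Psi_{T_*}=|u+F^T(P\psi+H\xi)|^2,
$$

so $T_*$ is feasible. For any feasible $T$, the difference $V_T-V_{T_*}$ is nondecreasing along optimal trajectories starting in $\mathbb X$, and it tends to zero. Hence $T\preceq T_*$. ∎

When $h$ does not split, the following two classes of finite designs miss the optimum.

**Proposition 2.** Suppose that $h$ does not split.

(i) Let $\mathcal T$ be semiseparable with parameters $P_0,Q_0,S,Z_1,Z_2$, and let $\mathcal L(\psi,\phi)=M_0\psi+M_1\phi(-r)+\int_{-r}^0M_2\phi$. Suppose that, on some subinterval, $S$ is invertible and $Q_0,S,Z_1,Z_2,M_2$ are analytic and DA. Then the optimal gain satisfies $\mathcal K\mathcal T\neq\mathcal L$ on $\mathbb X$.

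(ii) Consider a controller

$$
(\dot\xi(t),u(t))=g\big(t,\mathbf w(t),\mathbf w(t-r_1),\dots,\mathbf w(t-r_k)\big),\qquad\mathbf w=(x,y,\xi),
$$

with $\xi$ finite-dimensional, $g$ polynomial, all $r_j>0$, and $\mathbf w=0$ for $t<0$. For $x(0)=\psi$ outside a fixed proper subspace of $\mathbb R^n$, no such controller generates the optimal input on any interval $(0,\epsilon)$.

**Proof.** (i) Suppose that $\mathcal K\mathcal T=\mathcal L$. Testing on $(0,\phi)$, with $\phi$ smooth and compactly supported in $(-r,0)$, gives

$$
K_0Q_0+K_2S+k_1Z_2+k_2Z_1=M_2,\qquad k_1(\theta)=\int_\theta^0K_2Z_1^T,\quad k_2(\theta)=\int_{-r}^\theta K_2Z_2^T .
$$

On the subinterval, consider the field generated by the entries of $k_1,k_2$, the parameters, and the derivatives of the parameters. It has finite transcendence degree and contains the entries of $K_2$. It is therefore also closed under differentiation. So $K_2$ and $NQ=-FK_2$ are DA, contrary to Theorem 2.

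(ii) By Theorem 2, the vectors $\psi$ for which $\Phi\psi$ is DA on $(0,r)$ form a proper subspace. For $t<\min(r,r_1,\dots,r_k)$, the delayed terms vanish and $(x,\xi)$ solves a polynomial ordinary differential equation. Thus $x$ is DA. If the input is optimal, then $x=\Phi\psi$, so $\psi$ lies in that subspace. ∎

Part (i) covers the gains $\mathcal L\mathcal T^{-1}$ of Miao, Peet and Gu (2017) at every polynomial degree. Their extra factor $r$ multiplying $Q_0^T\psi$ does not enter the proof. It also covers separable kernels built from splines, exponentials or Bessel functions.

The next test often shows that $h$ does not split.

**Lemma 6.** Let $\rho(D)<1$, and let the entries of $A,B,C,D,M,N$ lie in a field $\Bbbk\subset\mathbb R$. If $h$ splits, then $(-1)^mh(0,1)h(0,-1)$ is a square in $\Bbbk$.

**Proof.** The polynomials $\det(zI-D)$ and $\det(I-zD)$ are coprime in $\Bbbk[z]$. By Hensel's lemma, the expansion of $v$ in powers of $1/s$ has coefficients in $\Bbbk[z]$. So if $h$ splits, then $v\in\Bbbk(s)[z]$.

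Let $g\in\Bbbk[s][z]$ be a primitive multiple of $v$. By (4), $h=z^{2m}h^\sim$, so $z^mg^\sim$ also divides $h$. It is coprime to $g$, because for large $|s|$ its roots lie outside the unit disc. The quotient $h/(z^mgg^\sim)$ is a polynomial invariant under $\sim$, hence a polynomial $c(s)$ in $s$ alone. The stated number is $(c(0)g(0,1)g(0,-1))^2$. ∎

**Remark 7.** Splitting fails for almost all LQ data, in all positive dimensions. Take $A=-I$ and $D=0$, and let each of $B,C,E,F$ have a single nonzero entry, equal to $1$, in position $(1,1)$. The number in Lemma 6 is then $5$. So this number, viewed as a polynomial in the data, is not a square over $\mathbb Q$. Hence $h$ does not split when the entries are algebraically independent over $\mathbb Q$. The same holds within the retarded class $D=0$.

**Remark 8.** Theorem 2 needs no sign condition on $M$ or $N$. If $N=0$, then (4) shows that $h$ always splits, which recovers the closed form of the Lyapunov operator. With a disturbance matrix $F_w$, the choice $N=FF^T-\gamma^{-2}F_wF_w^T$ gives the $H_\infty$ Riccati equation. If it has a stabilizing solution and $h$ does not split, at least one of the gains $F^TQ$ and $F_w^TQ$ is not DA.

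We close with three examples.

**Example 1.** For $\dot x=ax+bx(t-r)+u$ with cost $\int(\mu x^2+u^2)\,dt$,

$$
h=-b(s+a)z^2+(s^2-a^2-b^2-\mu)z+b(s-a).
$$

Its discriminant in $z$ is $(s^2-a^2+b^2-\mu)^2+4b^2\mu$. For $b\ne0$ and $\mu>0$ this has four simple roots, so $h$ does not split. For every real $a$ and every $r>0$, the optimal gain $K_2$ satisfies no algebraic differential equation.

**Example 2.** Take the six-state example of Miao, Peet and Gu (2017), with $E=I$. It has $m=2$ and $D=0$, and reads

$$
\begin{aligned}
\dot x_1&=0.5x_2-0.1x_1(t-r)+u,&\dot x_2&=-0.5x_1-0.5x_2,&\dot x_3&=x_2+0.1x_3+x_4,\\
\dot x_4&=-2x_3+0.2x_4,&\dot x_5&=x_4-2x_5,&\dot x_6&=-0.9x_6+x_6(t-r)+u .
\end{aligned}
$$

At $s=0$ and $z=\pm1$, (4) gives $h=(\det\Delta)^2(1+|\Delta^{-1}F|^2)$, where

$$
\Delta^{-1}F=\Big(c,\,-c,\,\tfrac{10c}{101},\,\tfrac{100c}{101},\,\tfrac{50c}{101},\,\tfrac{10}{9-10z}\Big)^T,\qquad c=\tfrac{10}{5+z}.
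$$

The two values of $1+|\Delta^{-1}F|^2$ are $10097759/303^2$ and $316653694/3838^2$. The product of the numerators is $2$ modulo $4$, so it is not a square. By Lemma 6, $h$ does not split. Proposition 2 applies at every delay for which the stabilizing solution exists.

**Example 3.** Splitting can occur with the delay inside a feedback loop. Let

$$
\dot x_1=x_2,\qquad\dot x_2=x_3+u,\qquad\dot x_3=-x_3+y(t-r),\qquad y=x_1+x_2,
$$

and $|Ex|^2=3x_1^2+3(x_1+x_2-x_3)^2$. Then

$$
h=(s^2-1)(s^2+3s+3-z)\big((s^2-3s+3)z-1\big).
$$

The last factor shows that $h$ splits, so Proposition 1 gives the optimal controller exactly.

## 6. Conclusions

For coupled differential-difference equations with one delay and $\rho(D)<1$, the stabilizing solution of (3) is semiseparable exactly when the Hamiltonian polynomial splits. In that case, LQ synthesis reduces to one finite semidefinite program. Otherwise, which is the generic case, the optimal gain and the optimal response each have a hypertranscendental entry. Kernel inversion with differentially algebraic basis functions then misses the optimal gain at every order. These results do not exclude formulas involving definite integrals, nor accurate approximation. Incommensurate delays and inputs acting directly on the difference equation are not treated.

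## References

Balser, W. (2000). *Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations*. Springer.

Castelan, W.B. and Infante, E.F. (1977). On a functional equation arising in the stability theory of difference-differential equations. *Quart. Appl. Math.*, 35, 311–319.

Curtain, R.F. and Zwart, H. (1995). *An Introduction to Infinite-Dimensional Linear Systems Theory*. Springer.

Écalle, J. (1981). *Les fonctions résurgentes*, I–II; III (1985). Publ. Math. d'Orsay.

Gibson, J.S. (1983). Linear-quadratic optimal control of hereditary differential systems: infinite dimensional Riccati equations and numerical approximations. *SIAM J. Control Optim.*, 21, 95–139.

Gumussoy, S. (2012). Coprime inner/outer factorization of SISO time-delay systems and FIR structure of their optimal $H_\infty$ controllers. *Int. J. Robust Nonlinear Control*, 22. arXiv:2003.10044.

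Hölder, O. (1887). Über die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu genügen. *Math. Ann.*, 28, 1–13.

Kappel, F. and Salamon, D. (1987). Spline approximation for retarded systems and the Riccati equation. *SIAM J. Control Optim.*, 25, 1082–1117.

Kharitonov, V.L. (2013). *Time-Delay Systems: Lyapunov Functionals and Matrices*. Birkhäuser.

Krasovskii, N.N. (1962). On the analytic construction of an optimal control in a system with time lags. *J. Appl. Math. Mech.*, 26, 50–67.

Mallet-Paret, J. and Verduyn Lunel, S.M. (2001). Exponential dichotomies and Wiener-Hopf factorizations for mixed-type functional differential equations. Preprint.

Meinsma, G. and Mirkin, L. (2005). $H^\infty$ control of systems with multiple I/O delays via decomposition to adobe problems. *IEEE Trans. Automat. Control*, 50, 199–211.

Miao, G., Peet, M.M. and Gu, K. (2017). Inversion of separable kernel operators in coupled differential-functional equations and application to controller synthesis. arXiv:1703.10253.

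Mitschi, C. and Sauzin, D. (2016). *Divergent Series, Summability and Resurgence I*. Lecture Notes in Mathematics 2153, Springer.

Peet, M.M. (2020). A convex solution of the $H_\infty$-optimal controller synthesis problem for multi-delay systems. *SIAM J. Control Optim.*, 58. arXiv:1806.08071.

Ross, D.W. and Flügge-Lotz, I. (1969). An optimal control problem for systems with differential-difference equation dynamics. *SIAM J. Control*, 7, 609–623.

Shivakumar, S., Das, A. and Peet, M.M. (2022). Dual representations and $H_\infty$-optimal control of partial differential equations. arXiv:2208.13104.

Uchida, K., Shimemura, E., Kubo, T. and Abe, N. (1988). The linear-quadratic optimal control approach to feedback control design for systems with delay. *Automatica*, 24, 773–780.

Willems, J.C. (1971). Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Trans. Automat. Control*, 16, 621–634.
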